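\documentclass[preprint,amsmath,amssymb]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\rin}{\rho^{\rm in}}
\newcommand{\rcr}{\rho^{\rm cr}}

\begin{document}

\title{The distribution of delays can produce any hyperbolic attractor in the macroscopic equation of an oscillatory inhibitory network}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The mean activity of a large random network of threshold neurons is described by a scalar recurrence whose coefficients form the distribution of transmission delays.
Omi and Shinomoto observed numerically that a change of this distribution can turn periodic reverberation into chaos.
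We determine exactly for which synaptic weights and stimuli some distribution gives a positive Lyapunov exponent on a set of initial states of positive measure.
This is possible if and only if the network is inhibitory and oscillates when all delays equal one.
In that case, however weak the oscillation, the distribution alone can produce every hyperbolic attractor, up to topological conjugacy and for an iterate of the recurrence.
It can also approximate every smooth flow on a closed manifold.
The attractors are local and the delays are long, but the rescaled distribution can be weakly close to any prescribed law.
Under strong inhibition and with a tuned stimulus, every such flow is also approximated with delays arbitrarily close to uniformly distributed.
For a fixed distribution, we prove that a network of $n$ neurons follows the recurrence for a time of order $\log n$.
\end{abstract}

\maketitle

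\section{Introduction}

Transmission delays affect the collective activity of a neural network in two opposite ways.
A delay shared by all lines can set a stationary network into oscillation.
A spread of delays smooths the feedback, and has repeatedly been found to remove complex dynamics \cite{Thiel03,Tavakoli20}.
If the feedback is monotone there may be little complexity to remove: a scalar differential equation with monotone feedback and one delay obeys a Poincar\'e--Bendixson theorem \cite{MalletParet96}.

Omi and Shinomoto \cite{Omi07} considered a random network of threshold neurons in which every line has its own delay.
Assuming that the neuronal states stay independent of the weights and delays, they extended Amari's equation for the mean activity \cite{Amari71} to
\begin{equation}
X(t)=F\Big(W\sum_{d=1}^m\rho_dX(t-d)+S\Big),\qquad
F(x)=\sqrt{\frac2\pi}\int_0^xe^{-y^2/2}dy .
\label{eq:macro}
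\end{equation}
Here $W$ is the mean synaptic weight, $S$ the stimulus, and $\rho_d$ the probability of the delay $d$.
For uniformly distributed delays they found many stable reverberations of period $m+1$.
After perturbing the distribution they observed quasiperiodic and chaotic motion numerically.
Their work leaves two questions.
Which dynamics can be obtained by changing $\rho$, and for which $W$ and $S$?
Does Eq.(\ref{eq:macro}) hold without the independence assumption?

Known constructions of prescribed dynamics use more freedom than Eq.(\ref{eq:macro}) offers.
Following Pol\'a\v{c}ik \cite{Polacik95}, Vakulenko obtained all hyperbolic attractors in Hopfield networks with a freely chosen connection matrix \cite{Vakulenko00}.
In delay equations one may design the nonlinearity \cite{Faria95}, or modulate the feedback by external signals \cite{Stelzer20}.
A single neuron with memory and unrestricted weights can simulate a feedforward circuit over a finite number of steps \cite{Joshi25,Magen26}.
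In Eq.(\ref{eq:macro}) the nonlinearity is fixed, there is no external clock, and all coefficients have one sign.
Their sum $W$ is fixed too, and may be barely enough to sustain an oscillation.

We show that the answer to the first question changes abruptly at the boundary of the oscillatory region of the network with unit delay.
Outside this region, no distribution gives a positive Lyapunov exponent on a set of positive measure.
At every point inside it, suitable distributions approximate any smooth flow on a closed manifold, and make an iterate of Eq.(\ref{eq:macro}) topologically conjugate, on an attractor, to any given hyperbolic attractor.
These attractors are local, and $m$ depends on the dynamics prescribed.
We answer the second question for times of order $\log n$, where $n$ is the number of neurons.

Section II justifies Eq.(\ref{eq:macro}).
Section III states the main theorems and treats the non-oscillatory regions.
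Section IV derives an equation for the slow modulation of a reverberation.
Sections V and VI use it to obtain flows and hyperbolic attractors, and section VII discusses the results.

\section{Validity of the macroscopic state equation}

In this section we start from the deterministic network
\[
x_i(t)=\mathrm{sgn}\Big(\sum_{j=1}^nw_{i,j}x_j(t-d_{i,j})+s_i\Big),\qquad X_n(t)=\frac1n\sum_{i=1}^nx_i(t).
\]
All weights, delays and stimuli are drawn independently and then kept fixed.
The delays have the law $\rho$.
The weights have a common continuous law with mean $\bar w$, variance $\sigma_w^2$ and $E|w_{i,j}-\bar w|^3\le C\sigma_w^3$.
The stimuli are Gaussian with mean $\bar s$ and variance $\sigma_s^2\ge0$.
We normalize $n\sigma_w^2+\sigma_s^2=1$, and hold $\rho$, $W=n\bar w$ and $S=\bar s$ fixed as $n$ grows.

The states do become correlated with the weights and delays.
For unit delay this is Rozono\'er's problem, studied in \cite{Amari77}.
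Large deviations give the mean-field limit for noisy networks with delays fixed between populations \cite{Cabana13}.
For a random delay on every line we count empirical histograms, as in the method of types \cite{Csiszar98}.

\begin{proposition}
Let the initial states $x_i(t)=\pm1$, $-m<t\le0$, be independent of the network.
Except with probability at most $2(n+1)^{2^{m+t_0}}e^{-n\epsilon^2/2}$, the sequence $X_n$ satisfies Eq.(\ref{eq:macro}) for $1\le t\le t_0$ up to an error of at most $\epsilon+C'n^{-1/2}$ per step.
The constant $C'$ is independent of $n$, $t_0$ and $\epsilon$.
\end{proposition}

\pf
Fix the initial states, and call any continuation $x_j(t)=\pm1$ up to time $t_0$ a candidate.
Its type is the histogram of the $n$ words $(x_j(t))_{-m<t\le t_0}$.
There are at most $(n+1)^{2^{m+t_0}}$ types.

Feed a candidate into one random neuron.
The output is almost surely a word in $\{\pm1\}^{t_0}$.
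Its law $\Gamma$ depends only on the type, because the incoming lines are exchangeable.
The input at time $t$ is a sum of independent terms, with total mean $W\sum_d\rho_dX_n(t-d)+S$ and total variance $1+O(1/n)$.
The absolute third moments of the non-Gaussian terms add up to $O(n^{-1/2})$.
By the Berry--Esseen theorem, the $\Gamma$-mean of the $t$th letter is within $C'n^{-1/2}$ of the right side of Eq.(\ref{eq:macro}).

A candidate is the true trajectory exactly when each neuron $i$, fed with it, outputs $(x_i(1),\dots,x_i(t_0))$.
This has probability $\prod_i\Gamma(x_i(1),\dots,x_i(t_0))$.
The sum of these products over the candidates of one type is at most the probability that $n$ independent words of law $\Gamma$ have the letter averages $X_n(1),\dots,X_n(t_0)$ of that type.
If one of these averages differs from its $\Gamma$-mean by more than $\epsilon$, Hoeffding's inequality bounds this by $2e^{-n\epsilon^2/2}$.
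Summing over types completes the proof.
\eop

Errors grow by a factor of at most $(2+|W|)^{t_0}$.
Take $\epsilon=n^{-1/4}$ and $t_0=\lfloor c\log n\rfloor$ with $c$ small.
Then, with probability tending to one, $X_n$ stays within $o(1)$ of the solution of Eq.(\ref{eq:macro}) with the same initial history up to time $t_0$.

\section{Phase diagram under arbitrary distributions of delays}

We write $f(x)=F(Wx+S)$ and $(\rho*X)(t)=\sum_d\rho_dX(t-d)$, so that Eq.(\ref{eq:macro}) reads $X=f(\rho*X)$.
Let $T$ be the map of $\mathbb{R}^m$ that advances the last $m$ values of $X$ by one step.
The Lyapunov exponent of an initial state is $\limsup t^{-1}\log\|DT^t\|$.

For $W<0$ there is one stationary state $X_0=f(X_0)$, and we put $\beta=f'(X_0)$.
The \emph{oscillatory region} is defined by $W<0$ and $\beta<-1$.
At $S=0$ it is $W<-\sqrt{\pi/2}$.

Let $\varphi^s$ be a smooth flow on a closed manifold $\cM$, and fix an accuracy, that is, an integer $r\ge1$ and a number $\eta>0$.
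We say that Eq.(\ref{eq:macro}) \emph{reproduces} $\varphi$ if there are integers $P\ge1$ and $N\ge1/\eta$ and a $C^r$ embedding $e:\cM\to\mathbb{R}^m$ with two properties:
\begin{itemize}
\item $e(\cM)$ is invariant under $T^P$ and attracts a neighborhood of itself;
\item $e^{-1}T^{kP}e$ is within $\eta$ of $\varphi^{k/N}$ in $C^r$ for $0\le k\le N$.
\end{itemize}
The network then reverberates with approximate period $P$, while its pattern changes slowly according to $\varphi$.

\begin{theorem}
Fix $W$ and $S$.

(a) If $W\ge0$, then for every $\rho$ almost every initial state has a nonpositive Lyapunov exponent.

(b) If $W<0$ and $\beta\ge-1$, then for every $\rho$ every solution converges to $X_0$.

(c) In the oscillatory region, every smooth flow on a closed manifold is reproduced, to any accuracy, by some $\rho$.
Given a probability law $\mu$ on $(0,\infty)$, one can choose $\rho$ so that the delay, divided by a suitable constant, has a law arbitrarily close to $\mu$ in the weak topology.
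\end{theorem}

An attractor of a map $g$ is a set $\bigcap_{k\ge0}g^k(O)$, where $O$ is open, $\overline O$ is compact and $g(\overline O)\subset O$.
For uniformly hyperbolic attractors, such as solenoids and Anosov diffeomorphisms, the approximation can be replaced by an exact statement.

\begin{theorem}
Fix $(W,S)$ in the oscillatory region, and let $\cK$ be a hyperbolic attractor of a smooth diffeomorphism $g$ of a closed manifold.
For some $\rho$, an iterate of $T$ has an attractor on which it is topologically conjugate to $g|_{\cK}$.
The rescaled law of the delay can be prescribed as in Theorem 1(c).
\end{theorem}

The last theorem concerns the perturbations of the uniform distribution simulated in \cite{Omi07}.
Its condition on $\gamma$ is the one found there for the instability of the stationary state at $S=0$.

\begin{theorem}
Let $\gamma>\sqrt{\pi/2}$, and fix a smooth flow on a closed manifold and an accuracy.
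For every sufficiently large $m$, with $W=-\gamma m$, the flow is reproduced for some $S$ and some $\rho$ with $\sum_{d=1}^m|m\rho_d-1|<\eta$.
\end{theorem}

Theorem 1 locates chaos exactly.
In case (b) the exponent is nonpositive, because $|\beta|\le1$.
In case (c), take for $\varphi$ the suspension of a hyperbolic toral automorphism with $k$ expanding directions.
Its uniformly expanded invariant cone field survives a small $C^1$ perturbation.
The directions normal to the manifold constructed below are contracted, so the cone field extends to a neighborhood in $\mathbb{R}^m$.
Thus an open set of initial states has $k$ independent directions of exponential growth, and $k$ is arbitrary.

Parts (a) and (b) are versions of familiar facts about monotone systems \cite{Polacik91} and delay-independent stability \cite{Braverman09}.
We include their short proofs.

\subsection{Excitatory networks}

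If $W\ge0$, then $X(t)$ is nondecreasing in every initial value.
Its derivative in the direction $(1,\dots,1)$ therefore equals $\|\nabla X(t)\|_1$.
Since $|X(t)|<1$, this derivative has integral at most $2$ along any line in that direction.
Hence $\sum_tt^{-2}\|\nabla X(t)\|_1$ is finite almost everywhere, and $\|DT^t\|=O(t^2)$ at those points.
This proves (a).

\subsection{Inhibitory networks without oscillation}

The Schwarzian derivative of $F$ is $-1-x^2/2<0$.
Compositions of $F$ with itself and with nonconstant affine maps also have negative Schwarzian derivative.
For such a map, the absolute slope inside an interval exceeds the smaller of its values at the two ends \cite{deMelo93}.
We refer to this as the minimum principle.

Let $a$ and $b$ be the lower and upper limits of $X(t)$.
Since $f$ decreases, $f(b)\le a$ and $b\le f(a)$.
If $a<b$, then $b>X_0$ and $f(f(b))\ge b$.
The bounded map $f\circ f$ then has a fixed point $b'>X_0$, and another one $f(b')<X_0$.
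Its slope equals $1$ somewhere on each side of $X_0$, so the minimum principle gives $\beta^2>1$.
This proves (b).

\section{Slow modulation of a reverberation}

In this section we prepare three lemmas.
The flow $\varphi$ and the accuracy $(r,\eta)$ are fixed.

\subsection{Attracting manifolds}

A closed invariant $C^r$ submanifold $\Lambda$ of a local diffeomorphism $\Psi$ is \emph{$r$-attracting} if, for some $a\ge0$ and $b>ra$, the derivatives $D\Psi^{\pm k}$ are $O(e^{ak})$ on the tangent bundle of $\Lambda$, and the map induced by $D\Psi^k$ on the normal bundle is $O(e^{-bk})$.
For a flow we apply this to the time-one map.

By the persistence theorem \cite{Fenichel71,Hirsch77}, every map $C^r$-close to $\Psi$ then has an $r$-attracting manifold $C^r$-close to $\Lambda$, which uniformly attracts a fixed neighborhood of $\Lambda$.
The same holds for flows.
We need the following standard singular version, derived in Appendix A.

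\begin{lemma}
Let $\Psi_\delta$ be local diffeomorphisms, smooth in the point and in $\delta$ near $0$.
Suppose that $\Psi_0$ fixes every point of a smooth submanifold $\Sigma$, with transverse eigenvalues of modulus less than $1$.
Let $U$ be the projection of $\partial_\delta\Psi_\delta|_{\delta=0}$ on the tangent space of $\Sigma$ along the stable eigenspace, and let $\Lambda\subset\Sigma$ be $r$-attracting for the flow $u^s$ of $U$.

For large $N$ and $1/2\le\tau\le2$, the map $\Psi_{\tau/N}$ has an $r$-attracting manifold $e_{N,\tau}(\Lambda)$, which contains all compact invariant sets in a fixed neighborhood of $\Lambda$.
As $N\to\infty$, $e_{N,\tau}$ tends to the inclusion, and the distance from $e_{N,\tau}^{-1}\Psi_{\tau/N}^ke_{N,\tau}$ to $u^{k\tau/N}$ tends to zero.
The convergence is in $C^r$ with respect to the point and $\tau$, uniformly for $0\le k\le N$.

If the $\Psi_\delta$ are time-one maps of a smooth family of flows, at rest on $\Sigma$ for $\delta=0$, then the manifold is invariant under the flow and $k$ may be real.
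\end{lemma}

We say that a vector field \emph{carries} $\varphi$ if it has an $r$-attracting manifold $e(\cM)$ on which its flow, pulled back by $e$, is at $C^r$ distance less than $\eta$ from $\varphi^s$, uniformly for $0\le s\le1$.
The inequality is strict, so it survives each application of Lemma 1 with $\tau=1$ and $N$ large.

\subsection{The modulation equation}

Let $W<0$ and $\psi=f^{-1}$.
Let $X^0$ be a solution of period $P$ for a distribution $\rho^0$ with $\rho^0_m>0$.
The linearized equation is
\[
\cL y\equiv\psi'(X^0)\,y-\rho^0*y=0 .
\]
We call $X^0$ \emph{marginal} if the $P$-step map of this equation has $1$ as a semisimple eigenvalue and all other eigenvalues inside the unit circle.
On $P$-periodic sequences, with $\langle y,z\rangle=\sum_{t=1}^Py(t)z(t)$, let $\cY$ and $\cZ$ be the kernels of $\cL$ and of its transpose.
We identify a periodic sequence with its initial history.
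Consider the perturbed equation
\begin{equation}
\psi(X)=(\rho^0+\delta c+\delta^2c')*X+\delta h ,
\label{eq:perturbed}
\end{equation}
where $c$ and $c'$ are supported in $\{1,\dots,m\}$.
The constant $h$ amounts to replacing $S$ by $S+\delta Wh$.

\begin{lemma}
Suppose that $X^0$ is marginal and that $\cL X^1=c*X^0+h$ has a $P$-periodic solution $X^1$.
Then the $P$-step map $\Psi_\delta$ of the variable $y=(X-X^0)/\delta$ is a family as in Lemma 1, with $\Sigma=X^1+\cY$.
Its vector field $U(y)\in\cY$ satisfies
\begin{equation}
\Omega(Z,U)=\Big\langle Z,\;c*y+c'*X^0-\tfrac12\psi''(X^0)y^2\Big\rangle\qquad(Z\in\cZ),
\label{eq:modulation}
\end{equation}
where $\Omega(Z,Y)=P^{-1}\sum_dd\,\rho^0_d\,\langle Z,Y(\cdot-d)\rangle$.
\end{lemma}

\pf
Equation (\ref{eq:perturbed}) becomes $\cL y=c*X^0+h+\delta G+O(\delta^2)$, where $G$ is the sequence paired with $Z$ in Eq.(\ref{eq:modulation}).
Hence $\Psi_\delta$ is smooth at $\delta=0$, and $\Psi_0$ is an invertible affine map with fixed set $\Sigma$.

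For $y\in\Sigma$ the sequence $G$ is periodic, and the $P$-step map of the equation $\cL x=G$ is $x\mapsto D\Psi_0x+\partial_\delta\Psi_\delta(y)|_{\delta=0}$.
By the definition of $U$, the last term equals $U+(1-D\Psi_0)x_0$ for some $x_0$.
The solution starting from $x_0$ obeys $x(t+P)=x(t)+U(t)$.
Thus $x=\tilde x+tU/P$ with $\tilde x$ periodic, and
\[
G=\cL\tilde x+P^{-1}\sum_dd\,\rho^0_d\,U(\cdot-d).
\]
Pairing with $Z$ removes the first term.
\eop

The proof is the same if $X$ has several components and the $c_d$, $c'_d$ are matrices.
We use this in section VI.

\subsection{Quadratic networks}

We will bring Eq.(\ref{eq:modulation}) to the form
\begin{equation}
\dot\xi_i=-\xi_i^2+\sum_{j\ne i}M_{ij}\xi_j+I_i ,
\label{eq:quadratic}
\end{equation}
the canonical model of weakly coupled elements near a saddle-node bifurcation \cite{Hoppensteadt97}.
The next lemma follows Vakulenko's idea of combining an attracting manifold with neural approximation \cite{Vakulenko00}.

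\begin{lemma}
Some network of the form (\ref{eq:quadratic}) carries $\varphi$.
\end{lemma}

\pf
Embed $\cM$ in the open unit ball of a Euclidean space.
Let $V$ generate $\varphi$, and let $\pi$ be a smooth retraction of a neighborhood onto $\cM$.
Extend $\tilde V(x)=V(\pi x)-b(x-\pi x)$ smoothly from a smaller neighborhood to the ball.
The second term multiplies the normal derivative of the flow by $e^{-bs}$, so $\cM$ is $r$-attracting for large $b$.

The functions $\sqrt{1+p\cdot x}$ with $|p|<1/2$ span a dense subspace of $C^r$ on the closed ball.
Indeed, the closure of their span contains their derivatives in $p$ at $p=0$, which are nonzero multiples of all the monomials.
We can therefore approximate each component of $\tilde V$ by
\[
U_i(x)=-x_i^2+\sum_jb_{ij}\sqrt{1+p_j\cdot x}
\]
so well that $U$ carries $\varphi$.
Now consider
\[
\dot x_i=-x_i^2+\sum_jb_{ij}z_j,\qquad\dot z_j=N(1+p_j\cdot x-z_j^2).
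\]
Lemma 1 applies to its time-$1/N$ map, with $\delta=1/N$ and $\Sigma=\{z_j=\sqrt{1+p_j\cdot x}\}$.
The field on $\Sigma$ is $U$, so the system carries $\varphi$ for large $N$.
In the variables $\xi=(x,Nz)$ it has the form (\ref{eq:quadratic}).
\eop

\section{Reproduction of flows}

In this section we construct two marginal reverberations and prove Theorems 1(c) and 3.
A change of $\rho_d$ acts on all pairs of times a distance $d$ apart.
To address pairs separately we use a Sidon set, whose nonzero differences are all distinct.
Sidon sets serve the same purpose in the circuit simulation of \cite{Magen26}.

\subsection{Fixed weight and stimulus in the oscillatory region}

For odd $q\ge3$ and $0<\lambda<1$, let $\sigma$ give probability $1-\lambda$ to the delay $q$, and $\lambda/(q-1)$ to each other odd delay below $2q$.
Write $\sigma'=\partial_\lambda\sigma$.
The recurrence has a period-two oscillation, and one of every $q$ time slots can run in antiphase to it.
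In Appendix B we raise $\lambda$ until this defect is about to vanish, with the following result.

\begin{lemma}
In the oscillatory region there are $q$ and $\lambda$ for which $X=f(\sigma*X)$ has the following two solutions.
The background $B$ has period $2$, and $f'(B(0))f'(B(1))<1$.
The defect $D$ has period $2q$, and its spaces $\cY$ and $\cZ$ are spanned by single sequences $Y$ and $Z$.
The sequences $Y$, $Z$ and $B-D$ have the strict sign $(-1)^t$, and
\[
\langle Z,\psi''(D)Y^2\rangle\ne0,\qquad\langle Z,\sigma'*D\rangle\ne0 .
\]
\end{lemma}

\textit{The reverberation.}
Take the network of Lemma 3 and add one reference unit $o$.
Label the units by the Sidon set $\cA=\{2,4,8,\dots\}$ of the appropriate size.
Take an odd $L>2\max\cA$, so that the differences remain distinct modulo $L$, and put $P=2qL$.
Let $\rho^0$ be the law of $Ld+Pk$, where $d$ has the law $\sigma$, and $k\ge1$ is an independent integer with any finitely supported law.
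We choose the latter so that $k/K$ has a law close to $\mu$ for some large $K$.
Since $Ld<P$, the delay divided by $PK$ also has a law close to $\mu$.

The residue classes of $t$ modulo $L$ now evolve independently, as in the interleaving construction of \cite{Cosnard92}.
Put $X^0(i+sL)=D(s)$ for $i\in\cA$, and $X^0(t)=B(t)$ on all other classes.
This is a solution of period $P$.
Note that $i+sL$ has the parity of $s$.
Let $Y_i$ and $Z_i$ be the copies of $Y$ and $Z$ on the class $i$, extended by zero.

We check that $X^0$ is marginal.
All delays are odd and $f'<0$, so the linearized recurrence for $(-1)^ty(t)$ has nonnegative coefficients.
On a class $i\in\cA$, the delays measured in units of $L$ include two consecutive odd numbers.
The period map on that class is therefore a primitive nonnegative matrix.
It fixes the positive vector $(-1)^sY(s)$, so by the Perron--Frobenius theorem the eigenvalue $1$ is simple and strictly dominant.
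On the other classes, Lemma 4 gives a positive weight $p$ of period two with
\begin{equation}
|f'(B(t-1))|\,p(t-1)<p(t),
\label{eq:weight}
\end{equation}
so all perturbations there decay exponentially.
Thus $X^0$ is marginal, and the $Y_i$ and $Z_i$ span $\cY$ and $\cZ$.

\textit{The links.}
For distinct $i,j\in\cA$ and $a\in\{0,1\}$, define the link from $j$ to $i$ of kind $a$ by
\[
c^{ija}=\mathbf{1}_{i-j+(2+a)L}-\rho^0-\kappa_a\,\partial_\lambda\rho^0,\qquad
\kappa_a=\frac{\langle Z,B(\cdot-a)-\sigma*D\rangle}{\langle Z,\sigma'*D\rangle}.
\]
Here $\mathbf{1}_d$ is the unit mass at the delay $d$, which lies between $L$ and $4L<m$.
If $c$ and $c'$ are nonnegative combinations of links, then $\rho=\rho^0+\delta c+\delta^2c'$ is a probability distribution for small $\delta>0$.

By the Sidon property, the new delay connects two defect classes only when the target is $i$ and the source is $j$.
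Every other defect class receives the background through it, and $\kappa_a$ cancels this common effect.
Hence
\begin{equation}
\begin{aligned}
\langle Z_{i'},c^{ija}*X^0\rangle&=\mathbf{1}\{i'=i\}\,\langle Z,(D-B)(\cdot-2-a)\rangle,\\
\langle Z_{i'},c^{ija}*Y_{j'}\rangle&=\mathbf{1}\{i'=i,\ j'=j\}\,\langle Z,Y(\cdot-2-a)\rangle\qquad(i'\ne j').
\end{aligned}
\label{eq:links}
\end{equation}
By Lemma 4, the two brackets on the right have the strict signs $-(-1)^a$ and $(-1)^a$.
Nonnegative combinations of links can therefore produce effects of either sign.

We form $c$ in two steps.
First we use links between units other than $o$ to give the numbers $\langle Z_i,c*Y_j\rangle$, for distinct $i,j\ne o$, any desired values.
Then we add a link from $o$ to each $i\ne o$ so that $\langle Z_i,c*X^0\rangle=0$.
No link enters $o$, so this equality holds for $i=o$ as well.
Thus $X^1$ exists with $h=0$, and Lemma 2 applies.
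Finally, one link into each unit gives a $c'$ with arbitrary values of all $\langle Z_i,c'*X^0\rangle$.

\textit{The slow flow.}
Insert $y=X^1+\sum_i\xi_iY_i$ into Eq.(\ref{eq:modulation}).
The matrix $\Omega(Z_i,Y_j)$ is a multiple $\omega$ of the identity, and $\omega<0$ because all terms of its defining sum are negative.
We obtain
\[
\omega\dot\xi_i=-\tfrac12\langle Z,\psi''(D)Y^2\rangle\,\xi_i^2+k_i\xi_i+\sum_{j\ne i}\langle Z_i,c*Y_j\rangle\,\xi_j+k_i'+\langle Z_i,c'*X^0\rangle ,
\]
where $k_i$ and $k_i'$ do not depend on $c'$.
A common rescaling of the $\xi_i$ normalizes the quadratic terms, and a translation removes $k_i\xi_i$.
The result is Eq.(\ref{eq:quadratic}) with arbitrary $M_{ij}$ for $i,j\ne o$, with $M_{oj}=0$, and with all $I_i$ still at our disposal.

Take $I_o=b^2$ with $b>0$, and subtract $M_{io}b$ from the inputs $I_i$ required by Lemma 3.
The hyperplane $\xi_o=b$ is then invariant, attracts at the rate $2b$, and supports the network of Lemma 3.
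For large $b$ the field therefore carries $\varphi$.
By Lemma 1, Eq.(\ref{eq:macro}) reproduces $\varphi$ for $\delta=1/N$ with $N$ large.
Since $\rho\to\rho^0$ as $\delta\to0$, this proves Theorem 1(c).

\subsection{Nearly uniform delays}

Now let $\rho^0_d=1/m$, $P=m+1$ and $W=-\gamma m$, and write $\Theta=F^{-1}$.
Since $\Theta'(0)=\sqrt{\pi/2}<\gamma$, the odd function $H(x)=\Theta(x)-\gamma x$ has a local minimum at some $x_+>0$, where $H<0$ and $\Theta''>0$.
There is also a point $x_-<-x_+$ with $H(x_-)=H(x_+)$ and $H'(x_-)>0$.

Let the network of Lemma 3 have $J$ units.
Take a Sidon set $\cA$ of $3J$ positive integers, and any $m>2\max\cA$.
Let $X^0$ equal $x_+$ on $\cA+P\mathbb{Z}$ and $x_-$ elsewhere.
It solves Eq.(\ref{eq:macro}) for $S=H(x_+)+\gamma\sum_{t=1}^PX^0(t)$.

To prove marginality we use an energy of the kind known for neurons with symmetric memory \cite{Cosnard88}:
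\[
E(t)=\sum_{d=0}^mH'(X^0(t-d))\,y(t-d)^2+\gamma\Big(\sum_{d=0}^my(t-d)\Big)^2\ge0 .
\]
The equation $\cL y=0$ replaces $y(t-P)$ by the value $y(t)$ that minimizes $E$ in that variable.
Hence
\[
E(t)-E(t-1)=-\Theta'(X^0(t))\,\big(y(t)-y(t-P)\big)^2 ,
\]
and $y(t)-y(t-P)\to0$ for every solution.
This excludes a Jordan block at $1$ and any other eigenvalue of modulus at least $1$.
On periodic sequences $W\cL y=H'(X^0)y+\gamma\sum_{t=1}^Py(t)$, which is symmetric and positive semidefinite.
So $\cY=\cZ$ consists of the sequences supported on $\cA+P\mathbb{Z}$ with zero sum over a period.

By the Sidon property, $(c_{(i-j)\bmod P})_{i,j\in\cA}$ can be any matrix with zero diagonal.
We restore $\sum_dc_d=0$ at one delay that is not such a difference.
Subtracting a constant from a column does not change its pairing with $Z\in\cZ$, so the zero diagonal is no restriction.
We can thus prescribe the bilinear form $\langle Z,c*Y\rangle$ on $\cZ\times\cY$ while keeping
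\[
\langle Z,c*X^0\rangle=(x_+-x_-)\langle Z,c*\mathbf{1}_{\cA}\rangle=0 ,
\]
where $\mathbf{1}_{\cA}$ is the indicator of $\cA+P\mathbb{Z}$.
In the same way, $c'$ gives any linear form $\langle Z,c'*X^0\rangle$.

A solution $X^1$ therefore exists, and after adding an element of $\cY$ it is constant on $\cA$.
Since $\cL\mathbf{1}_{\cA}$ is a constant sequence, we can choose $h$ so that $X^1$ vanishes on $\cA$.
With $y=X^1+\xi$, Eq.(\ref{eq:modulation}) becomes
\[
\Omega(Z,\dot\xi)=-\tfrac12\psi''(x_+)\langle Z,\xi^2\rangle+\text{(arbitrary affine terms)},
\]
where
\[
\Omega(Z,Y)=\frac1{mP}\sum_{i,j\in\cA}\big((i-j)\bmod P\big)Z(i)Y(j).
\]
Symmetrizing gives $\Omega(Y,Y)=-\langle Y,Y\rangle/(2m)$ on $\cY$.
Thus $\Omega$ is nondegenerate, and $\dot\xi$ is a fixed quadratic field plus an arbitrary affine field on $\cY$.

Divide $\cA$ into consecutive triples, and let $v_k$ equal $(1,1,-2)$ on the $k$th triple and zero elsewhere.
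Between two different triples $(i-j)\bmod P$ is affine in $(i,j)$, so $\Omega(v_k,v_l)=0$ for $k\ne l$.
Moreover $\Omega(v_k,v_k)=-3/m$ and $\langle v_k,v_k^2\rangle=-6$.
Write $\xi=\sum_kx_kv_k+z$ with $\Omega(v_k,z)=0$ for all $k$.
At $z=0$ the quadratic part of $\dot x_k$ is $-m\psi''(x_+)x_k^2$, with a nonzero coefficient.

Choose the affine part of $\dot x$ so that, after rescaling, the field at $z=0$ is the network of Lemma 3.
Choose the affine part of $\dot z$ to be $-N'z$.
By Lemma 1 for flows, the field carries $\varphi$ for large $N'$.
Lemmas 1 and 2, with $\delta$ small, now prove Theorem 3.

\section{Realization of hyperbolic attractors}

In this section we prove Theorem 2.
The attractors of section V have a nearly neutral direction, that of the flow.
We remove it by locking the phase of the flow to the integer time.
The locking may be extremely weak, so the phase must first be shielded from the other variables.

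\subsection{A clock without feedback}

Let $\varphi$ be the suspension flow of $g$, with suspension coordinate $\vartheta\in\mathbb{R}/\mathbb{Z}$.
Its time-one map acts as $g$ on each fiber of $\vartheta$.
Take $r=1$ and $\eta$ small.

In the proof of Lemma 3, embed $\cM$ so that its first two coordinates are $\frac12(\cos2\pi\vartheta,\sin2\pi\vartheta)$, and retract fiber by fiber so that the polar angle is preserved.
The first two components of $\tilde V$ then depend only on the first two coordinates.
We extend and approximate them using only those coordinates.
The resulting network contains an autonomous subnetwork, the \emph{clock}, with an attracting limit cycle.
We give the clock and the rest of the network one reference unit each.

Choose $\cA$, $\rho^0$ and the links as in section V\,A.
Split $\rho=\rin+\rcr$, where $\rcr$ consists of the point masses of the links from the clock to the rest.
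Instead of a single recurrence, consider three levels:
\begin{equation}
X_{-1}=f(\rho*X_{-1}),\qquad X_\ell=f(\rin*X_\ell+\rcr*X_{\ell-1})\quad(\ell=0,1).
\label{eq:levels}
\end{equation}
At $\delta=0$ we place the defects of the clock on level $0$, the other defects on level $1$, and the background everywhere else.
Each link still connects only its own pair of defects, so Eq.(\ref{eq:links}) holds.
We can therefore choose $c$ and $c'$ as before, so that the slow field of Eq.(\ref{eq:levels}) carries $\varphi$.

Use the norm $\|y\|=\sup_t|y(t)|/p(t)$, with $p$ from Eq.(\ref{eq:weight}).
There are a ball about $B$ and a constant $\kappa<1$ such that, for small $\delta$,
\begin{equation}
\|f(\rin*X+\rcr*X')-f(\rin*\tilde X+\rcr*\tilde X')\|\le\kappa\|X-\tilde X\|+C\delta\|X'-\tilde X'\|
\label{eq:contraction}
\end{equation}
whenever $X,\tilde X$ lie in the ball and $X',\tilde X'$ take values in $[-1,1]$.
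In particular, level $-1$ settles on a period-two solution $B_\delta=B+O(\delta)$.
We set $X_{-1}=B_\delta$, which makes level $0$ a closed system.

Fix a large $N$, and put $\delta=\tau/N$ and $Q=NP$.
By Lemma 1, the $Q$-step map $G_\tau$ of levels $0$ and $1$ has a $1$-attracting copy of $\cM$, on which it is $C^1$-close to $\varphi^\tau$.
Every step of the construction also applies to the clock alone, and gives an attracting circle for level $0$.
The copy of $\cM$ projects into this circle, because its projection is a nearby compact invariant set.

The polar angle of the first two network variables is a coordinate on the circle, and on $\cM$ it is $C^1$-close to $\vartheta$.
After sliding points slightly along the flow, we may assume that it equals $\vartheta$.
Thus $G_\tau$ maps fibers to fibers, by a circle diffeomorphism
\[
\vartheta\mapsto\vartheta+\Delta(\vartheta,\tau),
\]
where $\Delta$ is close to $\tau$ and $\partial_\tau\Delta>0$.

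\subsection{Locking of the clock}

The equation $\Delta(\vartheta,\tau)=1$ defines a $C^1$ function $\tau(\vartheta)$ close to $1$.
If it were constant, level $0$ would have a continuum of solutions of period $Q$.
The following property of the error function, proved in Appendix C, will exclude this.

\begin{lemma}
Let $A$ be an invertible real matrix and $v$ a real vector.
Then $u=AF(u)+v$, with $F$ acting on each component, has finitely many real solutions.
\end{lemma}

The $Q$-periodic solutions $X_0=F(u)$ of level $0$ satisfy such an equation.
Its matrix is circulant, with eigenvalues $W\sum_d\rin_dz^d$ for $z^Q=1$.
At $z=\pm1$ these are close to $\pm W$.

To deal with the other roots, add masses $\epsilon_1,\epsilon_2>0$ to $\rin$ at the delays $1$ and $2$, and normalize again.
For nonreal $z$, the map $(\epsilon_1,\epsilon_2)\mapsto\epsilon_1z+\epsilon_2z^2$ is a linear isomorphism onto $\mathbb{C}$, while $\sum_d\rin_dz^d$ traces a set of zero area as $\tau$ varies.
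For almost all $(\epsilon_1,\epsilon_2)$ the matrix is therefore invertible for every $\tau$.
We take the masses so small that the conclusions of the preceding subsection persist.

Now $\tau(\vartheta)$ is not constant, so $\tau'(\vartheta_0)>0$ at some $\vartheta_0$.
Fix $\tau=\tau(\vartheta_0)$.
At $\vartheta_0$ we have $\partial_\vartheta\Delta=-\tau'\partial_\tau\Delta<0$, so $\vartheta_0$ is a hyperbolic attracting fixed point of the circle map.
On its fiber, $G_\tau$ is $C^1$-close to $g$.
By structural stability \cite{Katok95}, this fiber contains a hyperbolic attractor $\cK'$ conjugate to $\cK$.
The direction of $\vartheta$ and the directions normal to $\cM$ are contracted.
Hence $\cK'$ is a hyperbolic attractor of $G_\tau$ in the whole state space of levels $0$ and $1$.

\subsection{Return to a single recurrence}

Let $R$ be a large odd integer.
Give probability $\rin_d$ to the delay $Rd$ and probability $\rcr_d$ to the delay $Rd+2$.
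In terms of $X_\ell(s)=X(2\ell+Rs)$, Eq.(\ref{eq:macro}) becomes a ring of levels,
\[
X_\ell=f(\rin*X_\ell+\rcr*X_{\ell-1})\quad(0\le\ell<R),\qquad X_{-1}(s)=X_{R-1}(s-2).
\]
Feedback now reaches the clock, but only through $R-2$ levels that stay near the background.

Consider solutions defined for all $s\in\mathbb{Z}$.
By Eq.(\ref{eq:contraction}), each input to a level gives a unique response in the ball about $B$.
The response to $B_\delta$ is $B_\delta$, and the Lipschitz constant is $O(\delta)<1/2$.
So level $1$ determines level $R-1$, with a Lipschitz constant and a deviation from $B_\delta$ that are both $O(2^{-R})$.

We use three standard properties of the hyperbolic attractor $\cK'$ \cite{Katok95}.
It is expansive.
Every sufficiently accurate pseudo-orbit close to it is shadowed by one of its orbits.
Under a uniformly $C^1$-small time-dependent perturbation, each of its orbits has a unique uniformly close continuation.
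The last property is the implicit function theorem for bounded sequences, which also gives a Lipschitz dependence on the input $X_{-1}$, uniformly over the orbits.

For each orbit of $\cK'$, the loop $X_{-1}\mapsto X_1\mapsto X_{R-1}\mapsto X_{-1}$ is therefore a contraction of a small ball about $B_\delta$ when $R$ is large.
Its fixed point is the unique continuation of that orbit to a solution of the ring.
The continuation map intertwines $G_\tau$ with $T^{RQ}$.
It is continuous by uniqueness and compactness, and injective by expansivity.
Since $T$ is injective, a state of the ring determines the whole solution.

It remains to show that the image is an attractor.
Consider the states whose levels $0$ and $1$ lie in a small trapping neighborhood of $\cK'$, and whose levels $2\le\ell<R$ are within $2^{-\ell}\epsilon_0$ of $B_\delta$.
Here $\epsilon_0$ is the radius of the ball in Eq.(\ref{eq:contraction}).
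That estimate preserves the latter bounds strictly, and these make the input to level $0$ differ from $B_\delta$ by $O(2^{-R})$.
For large $R$, the states considered thus form a trapping region for $T^{RQ}$, and it contains all the continuations.

Conversely, any solution that stays in this region for all time gives a pseudo-orbit close to $\cK'$.
It is shadowed by an orbit of $\cK'$, and by uniqueness it is the continuation of that orbit.
So the image is exactly the attractor of the region.
The final distribution differs little in total variation from $\rho^0$ dilated by $R$, which preserves the rescaled law of the delay.
This proves Theorem 2.

\section{Discussion}

The phase diagram of the network with unit delay also decides what distributed delays can do.
Outside the oscillatory region they cannot make a set of initial states of positive measure chaotic.
Inside it they can produce any hyperbolic attractor, although the weights remain random and the network has no spatial structure.

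This does not conflict with the simplification observed for smooth families of delay distributions \cite{Thiel03,Tavakoli20}.
It shows that the coarse shape of the distribution cannot by itself guarantee simple dynamics.
By Theorem 3, under strong inhibition even pointwise closeness to the uniform distribution does not suffice.
The quasiperiodic and chaotic motions seen in \cite{Omi07} thus belong to a family of equations that approximates every flow on a closed manifold.

Our constructions have limits.
They need long delays and precise probabilities, and we have not estimated either requirement.
The attractors are local, and in Theorems 1(c) and 2 they coexist with a stable period-two oscillation.
For the finite network we have proved agreement only over times of order $\log n$.
Whether a prescribed attractor can be made to attract almost every initial state, and how long a finite network remains near it, are left open.

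\section*{Appendix A}

We derive Lemma 1 from the slow manifold theorem, due to Fenichel for flows \cite{Fenichel79} and stated for maps in \cite{Nipp13,Jelbart23}.
Near any compact part of $\Sigma$, it gives a locally invariant manifold $\Sigma_\delta$ for small $\delta$.
This is the graph over $\Sigma$, along the stable eigenspaces, of a function that is $C^{r+2}$ in the point and $\delta$ and vanishes at $\delta=0$.
It contains all nearby compact invariant sets, and the transverse directions contract at a rate independent of $\delta$.

In the coordinate $x\in\Sigma$, the map on $\Sigma_\delta$ is $x\mapsto x+\delta U(x)+O(\delta^2)$, with the remainder bounded in $C^r$.
Put $\delta=\tau/N$.
Gronwall's inequality, applied to the orbit and its derivatives, shows that the $k$th iterate approaches $u^{k\tau/N}$ in $C^r$, uniformly for $k\le N$.

Apply the persistence theorem to the $N$th iterate.
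It gives an $r$-attracting manifold $\Lambda_N\subset\Sigma_\delta$, which tends to $\Lambda$ in $C^r$ and contains all compact invariant sets in a fixed neighborhood.
To obtain the dependence on $\tau$, regard $\tau$ as a function of an extra variable that lies on a circle and does not move.
The set $\Psi_\delta(\Lambda_N)$ is invariant under the $N$th iterate and lies in the same neighborhood.
It is therefore contained in $\Lambda_N$, and hence equal to it.

The normal derivative along $\Lambda_N$ in the full space is block triangular.
One block is normal to $\Lambda_N$ within $\Sigma_\delta$, and contracts at a rate of order $1/N$ that exceeds $r$ times the tangential rate.
The other is transverse to $\Sigma_\delta$, and contracts at a fixed rate.
So $\Lambda_N$ is $r$-attracting in the full space.

In the case of a flow, the images of $\Lambda_N$ after short times are nearby compact invariant sets of $\Psi_\delta$, and so lie in $\Lambda_N$.
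Over one unit of time the flow on $\Lambda_N$ tends to the identity in $C^r$, which allows real $k$.

\section*{Appendix B}

We prove Lemma 4.
The bounded increasing map $f\circ f$ has slope $\beta^2>1$ at $X_0$.
Let $b$ be its first fixed point above $X_0$, and put $a=f(b)<X_0$.
The slope $f'(a)f'(b)$ at $b$ is less than $1$.
Otherwise the minimum principle would make the slope exceed $1$ throughout $(X_0,b)$, which is impossible between fixed points.
Let $B(t)=b$ for even $t$ and $B(t)=a$ for odd $t$.

We seek $D$ with the values $y_0$ at $t\equiv0$ and $y_1$ at $t\equiv q\pmod{2q}$, and the values $x_0$ and $x_1$ at the other even and odd times.
With $\epsilon=1/(q-1)$, the equations are
\begin{equation}
y_k=f\big((1-\lambda)y_{1-k}+\lambda x_{1-k}\big),\qquad
x_k=f\big((1-\lambda\epsilon)x_{1-k}+\lambda\epsilon y_{1-k}\big)\qquad(k=0,1).
\label{eq:defect}
\end{equation}

At $\epsilon=0$ we take $(x_0,x_1)=(b,a)$.
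Then $y_0$ must be a fixed point of
\[
h_\lambda(y)=f\big((1-\lambda)f((1-\lambda)y+\lambda b)+\lambda a\big).
\]
For $y<b$ and $\lambda<1$, the inner value of $f$ exceeds $a$ and decreases with $\lambda$.
Hence $\partial_\lambda h_\lambda(y)>0$.

We also have $h_\lambda(b)=b$ and $h_\lambda'(b)\le f'(a)f'(b)<1$.
So there is $b_0<b$ such that $h_\lambda(y)>y$ on $[b_0,b)$ for all $\lambda\in[0,1]$.
The minimum of $h_\lambda(y)-y$ over $[a,b_0]$ is negative at $\lambda=0$, as we see just below $X_0$.
It is positive at $\lambda=1$, where $h_1\equiv b$.
It therefore vanishes for some $\lambda_*\in(0,1)$, at a point $y_*$.
This point is interior, since $h_{\lambda_*}(a)>h_0(a)=a$.

At $y_*$ we have $h'=1$ and $h''\ge0$.
If $h''=0$, the negative Schwarzian derivative would give $h'''<0$, which is impossible at a minimum.
Thus $h''>0$.

Since $f'(a)f'(b)\ne1$, the equations for $x_0,x_1,y_1$ in (\ref{eq:defect}) determine these unknowns smoothly for $(y_0,\lambda,\epsilon)$ near $(y_*,\lambda_*,0)$.
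The remaining equation is $y_0=h(y_0,\lambda,\epsilon)$, with $h(y,\lambda,0)=h_\lambda(y)$.
Because $\partial_y^2h$ and $\partial_\lambda h$ are nonzero, the system $h=y_0$, $\partial_yh=1$ can be solved for $(y_0,\lambda)$ when $\epsilon$ is small.
Fix a large odd $q$ and this solution.
It defines $D$.
The derivative $Y$ of the sequence with respect to $y_0$ satisfies $\cL Y=0$.

We next check the signs.
By continuity from $\epsilon=0$, we have $Y(0)=1$, $Y(q)<0$, $y_0<b$ and $y_1>a$.
By Eq.(\ref{eq:defect}) and the mean value theorem, each of the pairs $(\partial x_0/\partial y_0,-\partial x_1/\partial y_0)$ and $(b-x_0,x_1-a)$ solves a system
\[
p_k=g_k\big((1-\lambda\epsilon)p_{1-k}+\lambda\epsilon\,e_k\big)\qquad(k=0,1),
\]
with $e_k>0$, $g_k>0$ and $g_0g_1<1$.
Both pairs are therefore positive.
This gives the signs of $Y$ and $B-D$.

After conjugation by $(-1)^t$, the operator $\cL$ on sequences of period $2q$ is an irreducible matrix with nonnegative off-diagonal entries and a positive null vector.
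By the Perron--Frobenius theorem its kernel is one-dimensional, and its transpose has a positive null vector.
This gives $Z$.

Finally, the family of sequences $X$ parametrized by $(y_0,\lambda)$ has the residual $\psi(X)-\sigma*X$ equal to $\psi(y_0)-\psi(h)$ at $t\equiv0$, and to zero elsewhere.
Differentiate twice in $y_0$, or once in $\lambda$, and pair with $Z$.
We find
\[
\langle Z,\psi''(D)Y^2\rangle=-Z(0)\psi'(y_0)\,\partial_y^2h\ne0,\qquad
\langle Z,\sigma'*D\rangle=Z(0)\psi'(y_0)\,\partial_\lambda h\ne0 .
\]

\section*{Appendix C}

We prove Lemma 5 for a matrix of size $Q$.
The real solutions form a compact set, and $F$ is entire.
It suffices to show that the analytic set of complex solutions has no irreducible component $\Gamma$ of positive dimension.

Suppose that $u^0$ lies on such a component.
For large $M$, let $\Gamma_M$ be the part of $\Gamma$ where $\max_i|u_i|\le M$.
Since $F(u)=A^{-1}(u-v)$, we have $|F(u_i)|\le CM$ on $\Gamma_M$.
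The function $F$ is odd, and
\[
1-F(z)\sim\sqrt{2/\pi}\;e^{-z^2/2}/z\qquad(|z|\to\infty,\ \mathrm{Re}\,z\ge0)
\]
uniformly in the direction of $z$ \cite{DLMF}.
Hence $|e^{-u_i^2/2}|\le C'M^2$ on $\Gamma_M$.
It follows that $\mathrm{Re}(u_i^2+H)\ge1$ there, with $H=C''\log M$.

The function $\Phi(u)=\prod_{i=1}^Q(u_i^2+H)^{-1}$ is thus holomorphic near $\Gamma_M$, and each of its factors has modulus at most $1$ on $\Gamma_M$.
At a boundary point of $\Gamma_M$ some $|u_i|$ equals $M$, so $|\Phi|\le1/(M^2-H)$.
The maximum principle on analytic sets of positive dimension \cite{Chirka89} gives the same bound at $u^0$.
But $|\Phi(u^0)|\ge(2H)^{-Q}$ for large $M$.
Since $H$ grows only logarithmically, this is a contradiction.

\end{document}
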